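# Quantized Output Feedback Stabilization of Switched Linear Systems with No Loss of Average Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a continuous-time switched linear system with a compact set of modes, a given average dwell time, and a given chatter bound. The switching signal may be measured, partly measured, or hidden. Suppose that some well-posed causal controller with exact measurements makes the state and the input converge to zero, with no uniformity or robustness. We prove that, for the same switching signals, a finite automaton with one "zoom" parameter and one bit per sample then achieves exponential convergence and input-to-state stability. The sampling period depends on the system and on the two switching parameters, and we give no a priori bound on it. When the switching signal is measured, or the modes have distinct transfer functions, such a controller exists if and only if the system is detectable and can be stabilized from its exact state and mode.

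## I. INTRODUCTION

This paper asks how much more slowly a system must switch when its output is sampled and quantized. The "zooming" method for time-invariant systems [1], [2] has been extended to switched systems with state feedback [3], [4] and with output feedback [5]–[7]. In particular, Wakaiki and Yamamoto [5] stabilize a finite family of stabilizable and observable modes, provided that the switching signal is known at all times and its average dwell time [8] is large. These conditions are only sufficient. They do not tell us how much of the required dwell time is due to quantization.

The closest answer is due to Berger and Jungers [9], whose encoder samples the full state and the mode. They assume a homogeneous static feedback with an exponential estimate in terms of time and the number of switches. They then obtain a finite data rate for every average dwell time covered by that estimate. In discrete time, uniformly exponentially stabilizing state feedback with memory can be replaced by robust static feedback [10], and the output feedback case is left there for future work. For non-switched nonlinear systems, related converse results appear in [11]–[13].

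Here we treat output feedback and assume nothing about the individual modes. We fix the average dwell time and the chatter bound. We show that *if any well-posed causal controller makes the state and the input converge, then a sufficiently fast sampled one-bit controller stabilizes the system robustly*. Thus exact feedback and finite-rate feedback have the same critical average dwell time. When the switching signal is known, we also obtain a separation principle. In the setting of [5], it shows that this critical value is that of ideal state feedback.

The given controller cannot simply be emulated. It may be discontinuous, use unbounded gains, and react instantly to exact values of the output, so any quantization error may destroy its convergence. We use it only to show that a certain game with delayed measurements is won in finitely many moves. Compactness then gives a finite decision tree. We borrow information sets from minimax control [14], state-norm estimation from [15], the recovery of the zoom parameter under disturbances from [16], [17], and distinguishing inputs from [18].

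Section II describes the closed-loop system and states the main result, Theorem 1, which is proved in Section III. Section IV proves its consequences. Section V gives two examples, and Section VI concludes the paper.

*Notation:* We write $|\cdot|$ for the Euclidean norm and $\|f\|_t:=\int_0^t|f(s)|\,ds$. For a measurement $z=(y,l)$, we set $|z|:=|y|+|l|$. Inputs that agree almost everywhere are identified.

## II. QUANTIZED OUTPUT FEEDBACK AT A GIVEN AVERAGE DWELL TIME

We describe the plant, two sensors, and two classes of controllers, and then state the results.

### A. Switched linear systems

A *mode* is a triple of matrices $p=(A_p,B_p,C_p)$. Let $\mathcal P$ be a nonempty compact set of modes, for example a finite set. The plant is
$$\dot x=A_\sigma x+B_\sigma u+w,\qquad y=C_\sigma x, \tag{1}$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, $y(t)\in\mathbb R^{n_y}$, and $w$ is a measurable disturbance. The state does not jump.

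Fix $\tau_a>0$ and $N_0\ge1$. Let $\mathcal S$ be the set of right-continuous, piecewise constant signals $\sigma:[0,\infty)\to\mathcal P$ such that
$$N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0), \tag{2}$$
where $N_\sigma(t,s)$ counts the switches in $(s,t]$.

For $0\le\varepsilon\le\tau_a/2$, define $\mathcal S_\varepsilon$ in the same way from $\tau_a-\varepsilon$, $N_0+\varepsilon$, and the closed $\varepsilon$-neighborhood of $\mathcal P$. These sets are invariant under forward time shifts and decrease to $\mathcal S$ as $\varepsilon\searrow0$.

Information about the mode is described by a *label*, that is, a continuous map $\ell$ from the space of triples to $\mathbb R^{n_\ell}$. The exact measurement is
$$z:=(y,\ell(\sigma)).$$
The switching signal is known if $\ell$ is injective on $\mathcal P$, and hidden if $\ell$ is constant.

We call the system *detectable* if, for every $\sigma\in\mathcal S$, every solution with $u=0$, $w=0$, and $y=0$ on $[0,\infty)$ converges to zero.

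### B. Quantizers

Let $h>0$ be the sampling period and $\mu>0$ the zoom parameter. At a sampling time $t$, the sensor sees
$$\tilde y=y(t)+v(t),\qquad \tilde\ell=\ell(\sigma(t')),$$
where $v$ is noise and $t'\in[\max\{t-h,0\},t]$ is arbitrary. We consider two sensors.

The *comparator* transmits one bit: whether a selected component of $(\tilde y/\mu,\tilde\ell)$ exceeds a selected threshold.

The *zoom quantizer* transmits $q(\tilde y/(c_q\mu))$, where $c_q>0$ is a design constant, together with $\tilde\ell$ rounded to a finite grid. As in [2], [5], the map $q$ takes finitely many values and satisfies
$$\begin{aligned}|y|\le M&\ \Rightarrow\ |q(y)-y|\le\Delta,\\ |y|>M&\ \Rightarrow\ |q(y)|>M-\Delta,\\ |y|\le\Delta_0&\ \Rightarrow\ q(y)=0\end{aligned} \tag{3}$$
for some $M>\Delta>0$ and $\Delta_0>0$.

### C. Classes of controllers

A *digital controller* is a finite automaton driven by the transmitted symbols, together with the parameter $\mu$, where $\mu(0)=1$. The state of the automaton determines the value of $u/\mu$, which is held for one sampling period, and the next comparison if the comparator is used. It also selects one of the updates
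$$\mu\mapsto\mu,\qquad\mu\mapsto\mu/2,\qquad\mu\mapsto G\max\{\mu,1\},$$
where $G$ is a constant.

We describe a general controller by the histories that it permits.

**Definition 1.** A *causal controller* is a set $\mathcal K$ of pairs $(u,z)$ defined on intervals $[0,t)$, $0\le t\le\infty$, with $u$ locally integrable on $[0,t)$. It contains the empty pair, and a pair on $[0,t)$ with $t>0$ belongs to $\mathcal K$ if and only if its restrictions to $[0,s)$ do for all $s<t$.

An input $u$ is *closed-loop* for $(x(0),\sigma)$ if $(u,z)\in\mathcal K$, where $z$ is the measurement that $u$ produces with $w=0$. We call $\mathcal K$ an *ideal stabilizer* if the following hold for every $x(0)\in\mathbb R^n$ and $\sigma\in\mathcal S$:

*Well-posedness:* Every closed-loop input extends to a closed-loop input on $[0,\infty)$.

*Convergence:* Every closed-loop input on $[0,\infty)$ gives
$$\lim_{t\to\infty}x(t)=0,\qquad\lim_{t\to\infty}\int_t^{t+1}|u(s)|\,ds=0.$$

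Every causal operator $z\mapsto u$ defines a causal controller. We require neither continuity, uniqueness of solutions, nor Lyapunov stability, and the convergence need not be uniform in $x(0)$ or $\sigma$.

### D. Main results

**Theorem 1.** *Let $\mathcal P$ be compact, and fix $\ell$, $\tau_a>0$, and $N_0\ge1$. The following are equivalent.*

*(a) There exists an ideal stabilizer.*

*(b) There exist a sampling period, a digital controller with the comparator, constants $\varepsilon,\alpha>0$, and a function $\gamma(s)=c(s^a+s^{a'})$ with $c>0$ and $0<a\le1\le a'$ such that*
$$|x(t)|+|u(t)|\le e^{-\alpha t}\gamma(|x(0)|)+\gamma(d)\qquad(t\ge0) \tag{4}$$
*for all $x(0)\in\mathbb R^n$, all $\sigma\in\mathcal S_\varepsilon$, and all $w,v$ with $d:=\sup_t(|w(t)|+|v(t)|)<\infty$.*

*(c) There exists $R$ such that, for every $q$ satisfying (3) with $M/\Delta\ge R$, statement (b) holds with the zoom quantizer in place of the comparator.*

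The estimate (4) contains Lyapunov stability, exponential convergence, and input-to-state stability. Since it holds on $\mathcal S_\varepsilon$, the controller also tolerates small errors in the matrices and slightly *faster* switching than was assumed for the ideal stabilizer. In particular, the values of $\tau_a$ for which (a) holds form an open half-line, unless there are none.

The next theorem is a separation principle. Let $H_p(s):=C_p(s\,\mathrm{Id}-A_p)^{-1}B_p$.

**Theorem 2.** *In the setting of Theorem 1, assume that any two distinct modes in $\mathcal P$ have distinct labels or distinct transfer functions. Then (a)–(c) hold if and only if*

*(D) the system is detectable, and*

*(S) there exists an ideal stabilizer when the measurement is $(x,\sigma)$.*

If every mode is observable, then (D) is automatic. Under the assumptions of [5], therefore, one-bit output feedback works for exactly the same $(\tau_a,N_0)$ as ideal state feedback. This remains true without any measurement of $\sigma$ if the transfer functions are distinct.

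**Corollary 1.** *If $\mathcal P$ is compact and every mode is controllable and observable, then (b) and (c) hold for every $\tau_a>0$, every $N_0\ge1$, and every label, including a constant one.*

For comparison, [19] stabilizes controllable modes from the exact state and mode, and [20] handles hidden, infrequent changes from unquantized outputs.

**Corollary 2.** *Suppose that $\mathcal P$ is finite and that its matrices, their labels, $\tau_a$, and $N_0$ are rational. There is an algorithm that halts on these data if and only if (a) holds. When it halts, it returns a digital controller with the comparator that satisfies (4) for all $\sigma\in\mathcal S$.*

**Remark 1.** (i) Condition (2) cannot be removed. The system $\dot x=\sigma u$, $\sigma\in\{-1,1\}$, is stabilized by $u=-\sigma x$ under arbitrary switching, but by no controller with a finite data rate [9, Proposition 2].

(ii) The sampling period and $R$ depend on $\mathcal P,\ell,\tau_a$, and $N_0$. Under its stronger hypotheses, [9] obtains an explicit rate that does not depend on $N_0$. We do not claim this here.

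## III. THE PROOF OF THEOREM 1

Take $w=v=0$ and no delay in the label. A controller as in (b) or (c) is then an ideal stabilizer. Hence it suffices to show that (a) implies (b) and (c).

We begin with three lemmas. We give $\mathcal S_\varepsilon$ the metrizable topology of $L^1$ convergence on bounded intervals.

**Lemma 1.** *The number of switches in a bounded open interval is lower semicontinuous on $\mathcal S_\varepsilon$, and $\mathcal S_\varepsilon$ is compact. For $w=0$ and every $T>0$, both $x\in C[0,T]$ and $z\in L^1[0,T]$ depend continuously on $(x(0),\sigma,u)\in\mathbb R^n\times\mathcal S_\varepsilon\times L^1[0,T]$.*

*Proof.* Suppose that $\sigma$ has $k$ switches in an open interval. Choose $k+1$ consecutive subintervals on which $\sigma$ is constant, with adjacent values different. A signal close to $\sigma$ takes a value close to that of $\sigma$ somewhere in each subinterval. Hence it has at least $k$ switches.

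Given a sequence in $\mathcal S_\varepsilon$, pass to a subsequence whose switching times and successive values converge on each bounded interval. The limit has a right-continuous, piecewise constant version. Lower semicontinuity on $(s,t+\theta)$, with $\theta\searrow0$, shows that it belongs to $\mathcal S_\varepsilon$.

For a convergent sequence of data, we have
$$\frac{d}{dt}(x_j-x)=A_{\sigma_j}(x_j-x)+(A_{\sigma_j}-A_\sigma)x+B_{\sigma_j}(u_j-u)+(B_{\sigma_j}-B_\sigma)u.$$
The last three terms tend to zero in $L^1$. Gronwall's inequality gives $x_j\to x$ uniformly, and dominated convergence gives $z_j\to z$ in $L^1$. ∎

**Lemma 2.** *If an ideal stabilizer exists, then the system is detectable. If the system is detectable, then there exist $\varepsilon_0,\lambda>0$ and $K\ge1$ such that every solution of (1) with $\sigma\in\mathcal S_{\varepsilon_0}$ satisfies*
$$|x(t)|\le Ke^{-\lambda t}|x(0)|+K\int_0^te^{-\lambda(t-s)}g(s)\,ds,\qquad g:=|u|+|y|+|w|. \tag{5}$$

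*Proof.* Let $\bar x$ be an unforced solution with zero output for some $\sigma\in\mathcal S$. Let $u$ be a closed-loop input on $[0,\infty)$ for $(0,\sigma)$, with state $x$. It is also closed-loop for $(\bar x(0),\sigma)$, because the measurements coincide. Thus $x\to0$ and $x+\bar x\to0$, so $\bar x\to0$.

Now assume detectability. For unforced solutions with $|x(0)|=1$, define
$$f_N(x(0),\sigma):=\max_{k=1,\dots,N}\Big(\frac12+N\|y\|_k-|x(k)|\Big). \tag{6}$$
These functions are continuous and nondecreasing in $N$. At each point with $\sigma\in\mathcal S$, they are eventually positive. This follows from detectability if $y=0$, and from the factor $N$ otherwise. By compactness, some $f_N$ is positive for all $\sigma\in\mathcal S$, and hence for all $\sigma\in\mathcal S_{\varepsilon_0}$ with some $\varepsilon_0>0$.

Split a general solution into its free and forced parts. For $k\le N$, the forced part is bounded on $[0,k]$ by a constant times $\|u\|_k+\|w\|_k$. Shift invariance therefore gives a constant $c_0$ and times $t_0=0<t_1<\cdots$ with $1\le t_{j+1}-t_j\le N$ such that
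$$|x(t_{j+1})|\le\frac12|x(t_j)|+c_0\int_{t_j}^{t_{j+1}}g(s)\,ds.$$
Set $\lambda:=1/(2N)$. Since $e^{-\lambda N}\ge1/2$, induction gives
$$|x(t_j)|\le e^{-\lambda t_j}|x(0)|+2c_0\int_0^{t_j}e^{-\lambda(t_j-s)}g(s)\,ds.$$
Gronwall's inequality on $[t_j,t_{j+1}]$ yields (5). ∎

The next lemma says that all modes that initially explain a given output do so on a common interval.

**Lemma 3.** *Fix integrable functions $u$ and $y^*$ on $[0,\theta)$. There exists $s_0\in(0,\theta]$ with the following property. Let $y$ be the response to $u$ of any time-invariant system $(A,B,C)$ of order $n$, from any initial state. If $y=y^*$ a.e. on $[0,s)$ for some $s>0$, then $y=y^*$ a.e. on $[0,s_0)$.*

*Proof.* Let $(\mathcal Vf)(t):=\int_0^tf(s)\,ds$, and let $\mathbf 1$ be the constant function. Then
$$(\mathrm{Id}-\mathcal VA)x=x(0)\mathbf 1+B\mathcal Vu.$$
Multiplying by the adjugate of $\mathrm{Id}-\mathcal VA$ and then by $C$, we obtain
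$$y+\sum_{j=1}^na_j\mathcal V^jy=\sum_{j=1}^n\big(E_j\mathcal V^ju+b_j\mathcal V^{j-1}\mathbf 1\big) \tag{7}$$
for some scalars $a_j$, matrices $E_j$, and vectors $b_j$.

Let $\mathcal A_s$ be the set of all coefficient tuples for which $y^*$ satisfies (7) a.e. on $[0,s)$. It is empty or an affine subspace of a finite-dimensional space, and it grows as $s$ decreases. Hence it is constant for $s$ in some interval $(0,s_0]$.

If $y=y^*$ on $[0,s)$ with $s\le s_0$, then the coefficients of $y$ belong to $\mathcal A_s=\mathcal A_{s_0}$. Thus $y-y^*$ solves a homogeneous Volterra equation of the second kind on $[0,s_0)$, and so it vanishes there. ∎

### A. A game with delayed measurements

Assume detectability, and take $K,\lambda,\varepsilon_0$ from Lemma 2. Define
$$J(t,u,y):=Ke^{-\lambda t}+K\int_0^te^{-\lambda(t-s)}\big(|u(s)|+|y(s)|\big)\,ds.$$
By (5), this quantity bounds $|x(t)|$ when $|x(0)|\le1$ and $w=0$. The aim of the game is to make it small.

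Set $\Omega_\varepsilon:=\{x_0:|x_0|\le1\}\times\mathcal S_\varepsilon$ and $\Omega:=\Omega_0$. We call $\omega=(x_0,\sigma)$ a *scenario*, and write $y[\omega,u]$ and $z[\omega,u]$ for its output and measurement when $w=0$.

A *position* is a triple $(t,u,I)$, where $t\ge0$, $u\in L^1[0,t)$, and $I\subset\Omega_{\varepsilon_0}$ is nonempty and compact. A *move* from it is a pair $(t',u')$, where $t'>t$ and $u'\in L^1[0,t')$ extends $u$.

The move divides $I$ into compact classes $F$ on which the restriction of $z[\omega,u']$ to $[t,t')$ is the same. The positions $(t',u',F)$ are its *outcomes*. Since measurements are right-continuous, equality almost everywhere on $[t,t')$ is the same as equality everywhere.

Let $\mathcal W_0$ be the set of positions such that
$$J(t,u,y[\omega,u])<\frac18\qquad(\omega\in I).$$
Let $\mathcal W_{k+1}$ be the set of positions that have a move with all outcomes in $\mathcal W_k$. A position is *winning* if it belongs to some $\mathcal W_k$, and *losing* otherwise.

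We write $(t_j,u_j)\to(t,u)$ if $t_j\to t$ and the inputs, extended by zero, converge in $L^1[0,\infty)$. We write $(t_j,u_j,I_j)\to(t,u,I)$ if, in addition, every limit point of every sequence $\omega_j\in I_j$ lies in $I$.

**Lemma 4.** *Let $\pi_j\to\pi$ be positions.*

*(i) If $\pi\in\mathcal W_k$, then $\pi_j\in\mathcal W_k$ for all large $j$.*

*(ii) Suppose that moves from $\pi_j$ converge to a move from $\pi$ with all outcomes in $\mathcal W_k$. Then, for all large $j$, all their outcomes are in $\mathcal W_k$.*

*(iii) For any move from a losing position $(t,u,I)$, the scenarios in $I$ whose outcome is losing form a nonempty closed set.*

*Proof.* We first make an observation. Suppose that $\pi_j\to\pi$, that moves from $\pi_j$ converge to a move $(t',u')$ from $\pi=(t,u,I)$, and that $I_j\ni\omega_j\to\omega$. Then
$$\text{the outcome containing }\omega_j\text{ converges to the outcome containing }\omega. \tag{8}$$
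Indeed, let $\omega_j'$ lie in the class of $\omega_j$, and let $\omega'$ be a limit point of this sequence. By Lemma 1, $z[\omega',u']=z[\omega,u']$ a.e. on every compact subinterval of $(t,t')$. Hence $\omega'$ lies in the class of $\omega$.

Statement (i) for $k=0$ follows from compactness and the continuity of $J$. Assume (i) for $k$. If (ii) failed for $k$, we could choose a convergent subsequence of scenarios whose outcomes are not in $\mathcal W_k$. This contradicts (8) and (i).

Next let $\pi\in\mathcal W_{k+1}$, and let $(t',u')$ be a move with all outcomes in $\mathcal W_k$. For large $j$, extend $u_j$ by $u'$ on $[t_j,t')$. These moves converge to $(t',u')$, so (ii) gives $\pi_j\in\mathcal W_{k+1}$. This proves (i) and (ii) by induction.

Applying (i) to constant sequences shows that $\mathcal W_k$ is preserved when $I$ is replaced by a nonempty compact subset. A short move with zero input then shows that $\mathcal W_0\subset\mathcal W_1$. Hence the sets $\mathcal W_k$ increase with $k$.

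Finally, fix a move from a losing position. By (8) and (i), the scenarios whose outcome is in $\mathcal W_k$ form a relatively open set $O_k\subset I$. If these increasing sets covered $I$, then some $O_k$ would equal $I$, and the position would be winning. This proves (iii). ∎

### B. The proof that the game is won

The following lemma is the main step. Its difficulty is that a move lasts for a positive time, whereas an ideal stabilizer may react instantly.

**Lemma 5.** *If an ideal stabilizer $\mathcal K$ exists, then every position $(t,u,I)$ with $I\subset\Omega$ is winning.*

*Proof.* Suppose that $(t_0,u_0,I_0)$ is losing and $I_0\subset\Omega$. We start $\mathcal K$ at time $t_0$, which is possible because $\mathcal S$ is shift invariant.

Write $(t,u,I)\preceq(t',u',I')$ if $t\le t'$, $u'$ extends $u$, and $I'\subset I$. A *run* is a losing position $(t,u,I)\succeq(t_0,u_0,I_0)$ such that

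- all $\omega\in I$ give the same measurement $z$ on $[t_0,t)$;
- the pair $(u,z)$ on $[t_0,t)$, shifted to start at zero, belongs to $\mathcal K$.

The initial position is a run.

*Step 1: There is a maximal run.* Consider a nonempty chain of runs. Let $\bar t$ be the supremum of their times, $\bar u$ the common extension of their inputs, and $\bar I$ the intersection of their sets. By compactness, there exists $\bar\omega\in\bar I$. By Definition 1, $\bar u$ is closed-loop for $\bar\omega$ on $[t_0,\bar t)$.

Suppose that $\bar t=\infty$. The convergence property gives $J(t,\bar u,y[\bar\omega,\bar u])\to0$. For a member $(t,u,I)$ of the chain, all outputs of scenarios in $I$ agree on $[t_0,t)$, and they are uniformly bounded on $[0,t_0)$. Their values of $J$ thus differ by at most a fixed constant times $e^{-\lambda t}$. Members with large $t$ therefore belong to $\mathcal W_0$, a contradiction.

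Hence $\bar t<\infty$. Well-posedness implies $\bar u\in L^1[0,\bar t)$. Since $\Omega$ is second countable, the chain contains an increasing sequence whose times tend to $\bar t$ and whose sets have intersection $\bar I$. This sequence converges to $(\bar t,\bar u,\bar I)$, which is losing by Lemma 4 (i). This position is a run and an upper bound for the chain.

Zorn's lemma now gives a maximal run, which we denote by $(t,u,I)$.

*Step 2: Choice of an input.* Choose $\omega_0\in I$ with the largest number of switches in $(t,t+1)$. Choose $\theta\in(0,1)$ so that $\omega_0$ has no switch in $(t,t+\theta]$. By Lemma 1, every scenario in some relatively open neighborhood $U\subset I$ of $\omega_0$ has at least as many switches in $(t+\theta,t+1)$ as $\omega_0$. By the choice of $\omega_0$,
$$\text{every scenario in }U\text{ has a constant mode on }[t,t+\theta). \tag{9}$$
By well-posedness, $u$ has an extension $u^*$ to $[0,\infty)$ that is closed-loop for $\omega_0$ after $t_0$. We use the same symbol for its restrictions.

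*Step 3: One scenario has losing outcomes at all times.* For $s>t$, let $I_s\subset I$ be the set of scenarios whose outcome under the move $(s,u^*)$ is losing. It is closed by Lemma 4 (iii).

Given $t<s_1<\dots<s_k$, make the moves $(s_1,u^*),\dots,(s_k,u^*)$ in succession, choosing a losing outcome each time. The $i$-th chosen outcome is also an outcome of the single move $(s_i,u^*)$ from $(t,u,I)$. Hence $I_{s_1}\cap\dots\cap I_{s_k}\ne\emptyset$.

By compactness, there exists $\omega^*\in\bigcap_{s>t}I_s$. Define
$$F_s:=\{\omega\in I:\ z[\omega,u^*]=z[\omega^*,u^*]\text{ on }[t,s)\}.$$
Every position $(s,u^*,F_s)$ is losing, and $F_s$ grows as $s\searrow t$.

Let $F$ be the closure of $\bigcup_{s>t}F_s$. Since $(s,u^*,F_s)\to(t,u,F)$ as $s\searrow t$, the position $(t,u,F)$ is losing. It is therefore a run, and maximality gives
$$F=I. \tag{10}$$

*Step 4: The run can be extended.* Apply Lemma 3 on $[t,t+\theta)$ to $u^*$ and $y[\omega^*,u^*]$. We obtain a time $s_0\in(t,t+\theta]$, which we decrease if necessary so that $\omega^*$ has a constant mode on $[t,s_0)$.

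Let $\omega\in U\cap F_s$ for some $s>t$. By (9) and Lemma 3, its output agrees with that of $\omega^*$ on $[t,s_0)$. The two labels agree initially and are constant on this interval. Hence
$$U\cap\bigcup_{s>t}F_s\subset F_{s_0}.$$
By (10), the left-hand side is dense in $U$. Since $F_{s_0}$ is closed, we obtain $\omega_0\in F_{s_0}$.

Thus all scenarios in $F_{s_0}$ give the same measurement on $[t_0,s_0)$ as $\omega_0$, for which $u^*$ is closed-loop. The losing position $(s_0,u^*,F_{s_0})$ is therefore a run with $s_0>t$. This contradicts maximality. ∎

### C. Construction of the digital controller

Fix a positive integer $T_0$ with $Ke^{-\lambda T_0}\le1/8$. From now on, we use only (5) and the fact that $(T_0,0,\Omega)$ is winning. By Lemma 4 (i), we can fix $\varepsilon\in(0,\varepsilon_0]$ so that $(T_0,0,\Omega_\varepsilon)$ is winning.

#### 1) A finite decision tree

We use a finite rooted tree. Each node $\nu$ carries a rational time $t_\nu$ and a step function $u_\nu$ on $[0,t_\nu)$ with rational breakpoints and values. The root carries $(T_0,0)$. All children of a node carry the same later time and the same extension of its input.

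Each node other than the root also carries a radius $\rho_\nu>0$ and an integrable reference measurement $z_\nu=(y_\nu,l_\nu)$ on $[0,t_\nu)$. Set
$$\phi_\nu(\omega):=\|z[\omega,u_\nu]-z_\nu\|_{t_\nu}.$$
Define $I_\nu:=\Omega_\varepsilon$ at the root, and for a child $\nu'$ of $\nu$ define
$$I_{\nu'}:=\{\omega\in I_\nu:\ \phi_{\nu'}(\omega)\le\rho_{\nu'}\}.$$

**Lemma 6.** *There exist such a tree, whose root is not a leaf, and $\eta\in(0,1/(16K)]$ with the following properties.*

*(T1) If $\nu$ is not a leaf and $\omega\in I_\nu$, then $\phi_{\nu'}(\omega)<\rho_{\nu'}-2\eta$ for some child $\nu'$.*

*(T2) If $\nu$ is a leaf, then $J(t_\nu,u_\nu,y_\nu)+K\rho_\nu<1/8$.*

*Proof.* We start at the root and proceed recursively. Suppose that $(t_\nu,u_\nu,I_\nu)\in\mathcal W_k$ with $k\ge1$. Choose a move $(t',u')$ with all outcomes in $\mathcal W_{k-1}$. By Lemma 4 (ii), we may take $t'$ rational and $u'$ a rational step function.

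For $\omega\in I_\nu$, set
$$I(\omega,\rho):=\{\omega'\in I_\nu:\ \|z[\omega',u']-z[\omega,u']\|_{t'}\le\rho\}.$$
As $\rho\searrow0$, the position $(t',u',I(\omega,\rho))$ converges to the outcome containing $\omega$. Hence it lies in $\mathcal W_{k-1}$ for some $\rho=\rho(\omega)>0$. If $k=1$, we also take $\rho$ so small that $J(t',u',y[\omega,u'])+K\rho<1/8$.

The corresponding sets with strict inequality form an open cover of $I_\nu$. A finite subcover defines the children of $\nu$, which are leaves if $k=1$. The recursion terminates and gives (T2).

At each non-leaf node, the maximum of $\rho_{\nu'}-\phi_{\nu'}$ over the children is continuous and positive on the compact set $I_\nu$. Thus (T1) holds for small $\eta$. ∎

The controller will work in *epochs*. In each epoch, $\mu$ is constant and the input is $\mu u_\nu$ along a branch of the tree. We measure time from the start of the epoch. Let $T:=\max_\nu t_\nu$. For a constant $\kappa\ge1$ to be chosen, set
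$$\bar d:=\kappa d,\qquad X:=\max\{|x(0)|,\bar d\},\qquad r:=\max\{X,\mu\}.$$
Since the tree is finite, there exists $D\ge1$, independent of $\kappa$, such that during any epoch
$$|x|,|u|,|y|\le Dr,\qquad|\dot y|\le Dr\ \text{ a.e.},\qquad|x|,|y|\le DX\ \text{ on }[0,T_0]. \tag{11}$$

#### 2) Reading the measurement

Divide time into *cells* of length $b$, where $b$ divides all times and breakpoints of the tree. Fix a precision $\delta>0$. On each cell, the sensor produces either an *overflow* or a constant reading $\hat z=(\hat y,\hat l)$. We need the following properties.

(R1) If all samples in the cell satisfy $|\tilde y|\le(D+1)\mu$, then there is no overflow.

(R2) Without overflow, each component of $\hat z$ is within $\delta$ of the interval spanned by the samples of that component of $(\tilde y/\mu,\tilde\ell)$ in the cell.

(R3) There exists $\delta_0>0$ such that, if all samples in the cell satisfy $|\tilde y|\le\delta_0\mu$, then there is no overflow and $\hat y=0$.

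For the zoom quantizer, take $h=b$, $c_q=\delta/\Delta$, and $\hat y=c_q\,q(\tilde y/(c_q\mu))$. Round the label to precision $\delta$. Declare an overflow if the value of $q$ has norm greater than $M-\Delta$. By (3), properties (R1)–(R3) hold with $\delta_0=c_q\Delta_0$ whenever
$$\frac M\Delta\ge R:=2+\frac{D+1}{\delta}.$$

For the comparator, choose an integer $L$ such that $L\delta$ bounds $D+1$ and the norms of all labels occurring in $\mathcal S_\varepsilon$. Set $h=b/((2L+2)(n_y+n_\ell))$. For each component, test the thresholds $(j-\frac12)\delta$, $j=-L,\dots,L+1$, at successive sampling times. Declare an overflow if the first answer is "no" or the last is "yes". Otherwise, read $j\delta$, where $j$ is the first index at which "yes" is followed by "no". Then (R1)–(R3) hold with $\delta_0=\delta/3$.

We now bound the reading error. Call a cell *good* if it is not the first cell and $\sigma$ is constant on its union with the preceding cell. By (2) for $\mathcal S_\varepsilon$, the number of other cells in an epoch is bounded independently of $b$.

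On a good cell without overflow, each component of $\mu\hat y-y$ is at most $\delta\mu+d+bDr$ in modulus. Since $h\le b$, each component of the label error is at most $\delta$. On the other cells without overflow, the first bound becomes $\delta\mu+d+2Dr$ and the second becomes $\delta$ plus a constant.

Let $y^\circ$ be the output produced by the same initial state, switching signal, and input when $w=0$. Then $|y-y^\circ|$ is bounded by a constant times $d\le r/\kappa$. Consequently, if there is no overflow before a cell boundary $t$ of the epoch, then
$$\frac{\|\mu\hat y-y\|_t+\|y-y^\circ\|_t}{r}+\|\hat l-\ell(\sigma)\|_t\le c_1\Big(\delta+b+\frac1\kappa\Big), \tag{12}$$
where $c_1$ does not depend on $\delta,b,\kappa$, or the sensor. Choose $\delta,b,\kappa$ so that the right-hand side is at most $\eta$ and $K/(\lambda\kappa)\le1/16$.

#### 3) The control law

An epoch proceeds as follows.

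1. Apply $u=0$ on $[0,T_0)$. If there is an overflow, the epoch *fails*. Otherwise, if $\hat y=0$ throughout, the epoch *succeeds*. In the remaining case, continue from the root.
2. At a non-leaf node, apply $\mu$ times the common input of its children up to their common time. If there has been no overflow, move to the first child $\nu'$ such that
$$\|\hat z-z_{\nu'}\|_{t_{\nu'}}\le\rho_{\nu'}-\eta. \tag{13}$$
 If there is an overflow or no such child, the epoch *fails*.
3. On reaching a leaf, the epoch *succeeds*.

The next epoch starts immediately, with
$$\mu^+=\begin{cases}\mu/2&\text{after a success},\\ G\max\{\mu,1\}&\text{after a failure},\end{cases}\qquad G:=2D. \tag{14}$$
Only finitely many symbol strings can occur in an epoch, so this law is a digital controller. Let $X^+$ be the value of $X$ for the next epoch.

**Lemma 7.** *For $\sigma\in\mathcal S_\varepsilon$, the following hold.*

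*(i) After a success, $X^+\le\max\{r/4,\bar d\}$.*

*(ii) If $X\le\mu$, then the epoch succeeds.*

*(iii) There is a constant $D_1\ge1$ such that $|x|,|u|\le D_1X$ during the epoch and $X^+\le\min\{Dr,D_1X\}$.*

*Proof.* (i) If the epoch ends at a leaf $\nu$, then (12) and (13) give $\|y-\mu y_\nu\|_{t_\nu}\le(\rho_\nu+\eta)r$. By (5) and (T2),
$$|x(t_\nu)|\le\Big(J(t_\nu,u_\nu,y_\nu)+K\rho_\nu+K\eta+\frac K{\lambda\kappa}\Big)r\le\frac r4.$$
If it succeeds at $T_0$, then $u=0$ and $\|y\|_{T_0}\le\eta r$. The same bound follows from $Ke^{-\lambda T_0}\le1/8$.

(ii) Here $r=\mu$, and $\omega:=(x(0)/\mu,\sigma)$ belongs to $\Omega_\varepsilon$. By (11) and (R1), there is no overflow. By linearity and (12), the reading is within $\eta$ in $L^1$ of $z[\omega,u/\mu]$.

Suppose that the controller is at a non-leaf node $\nu$ with $\omega\in I_\nu$. The child given by (T1) passes the test (13). Moreover, every child that passes it satisfies $\phi_{\nu'}(\omega)\le\rho_{\nu'}$, and hence $\omega\in I_{\nu'}$. By induction, the epoch cannot fail.

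(iii) Set $c_2:=\min\{1,\delta_0/(D+1)\}$. If $X\le c_2\mu$, then (11) and (R3) show that the epoch ends at $T_0$, with $u=0$ and $|x|\le DX$. Otherwise $r\le X/c_2$. In both cases, (11) gives the assertion with $D_1:=D/c_2$. ∎

**Remark 2.** Statement (i) holds even when $|x(0)|>\mu$. This is why the game is played for $J$, which depends only on the input and the output, and not for $|x|$.

### D. The proof for input-to-state stability

Let $X_k,\mu_k,r_k$ be the values for the $k$-th epoch, $k\ge0$. Call the index $k$ *captured* if $X_k\le\mu_k$, and *low* if $r_k\le2\bar d$. We claim that if $\mu_j\ge1$, $k\ge j$, and no index in $[j,k)$ is low, then
$$r_k\le2G\,r_j^{\beta}\,2^{-(k-j)},\qquad\beta:=1+\log_2(2G). \tag{15}$$
To prove it, we may take $j=0$. Let $k_1$ be the first index that is captured or low.

#### 1) Zooming out

Suppose that $i+1<k_1$. Then $r_i=X_i$ and $X_{i+1}>2\bar d$. After a success, $X_{i+1}\le X_i/4$ and $\mu_{i+1}=\mu_i/2$. After a failure, $X_{i+1}\le DX_i$ and $\mu_{i+1}\ge2D\mu_i$. In both cases, the ratio $X_i/\mu_i$ is at least halved.

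This ratio starts at a value of at most $r_0$ and exceeds one before $k_1$. Hence $k_1\le1+\log_2r_0$. Also, $\max\{r_i,1\}$ grows by a factor of at most $G$ per epoch. For $i\le k_1$, we obtain
$$r_i\le G^ir_0\le(2G)^{k_1}r_0\,2^{-i}\le2G\,r_0^\beta\,2^{-i}.$$

#### 2) Zooming in

If $i$ is captured and not low, then the epoch succeeds and
$$X_{i+1}\le\max\{\mu_i/4,\bar d\}\le\mu_i/2=\mu_{i+1}.$$
Thus $i+1$ is captured and $r_{i+1}=r_i/2$. This proves (15).

#### 3) The final estimate

Lemma 7 (iii) gives $X_k\le D_1^{k-j}X_j$. Choose $a\in(0,1)$ with $(2D_1)^a\le\sqrt2$. Since $X_k\le r_k$, the geometric mean of this bound and (15), with weights $a$ and $1-a$, gives
$$X_k\le2G\,X_j^a\,r_j^\beta\,2^{-(k-j)/2} \tag{16}$$
under the hypotheses of (15).

Now let $k$ be arbitrary. There are three cases.

- If $k$ is low, then $X_k\le2\bar d$.
- If no index up to $k$ is low, then (16) applies with $j=0$, $X_0=\max\{|x(0)|,\bar d\}$, and $r_0=\max\{X_0,1\}$.
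- Otherwise, let $j-1$ be the last low index before $k$. A success at a low index leads to a low index, so epoch $j-1$ failed. Hence (16) applies with $\mu_j\ge1$, $X_j\le G\bar d$, and $r_j\le G\max\{2\bar d,1\}$.

In all cases,
$$X_k\le2^{-k/2}\gamma(|x(0)|)+\gamma(d),\qquad\gamma(s)=c(s^a+s^{a+\beta}),$$
for a constant $c$. A time $t$ in epoch $k$ satisfies $k\ge t/T-1$. By Lemma 7 (iii), we obtain (4) with $\alpha=(\log2)/(2T)$ after enlarging $c$. This proves (b) and (c). ∎

## IV. THE PROOFS OF THEOREM 2 AND THE COROLLARIES

We first show that a small change of the moves makes the output reveal the transfer function of the active mode.

**Lemma 8.** *Let $\ell$ and $\ell'$ be labels such that, for $p,p'\in\mathcal P$,*
$$\ell(p)=\ell(p')\ \text{ and }\ H_p=H_{p'}\quad\Rightarrow\quad\ell'(p)=\ell'(p').$$
*If (a) holds for $\ell'$, then (a)–(c) hold for $\ell$.*

*Proof.* The system is detectable, and $J$ and $\mathcal W_0$ do not depend on the label. We show by induction that a position with $I\subset\Omega$ that lies in $\mathcal W_k$ for $\ell'$ also does so for $\ell$.

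Let $k\ge1$, and choose a move $(t',u')$ whose outcomes for $\ell'$ lie in $\mathcal W_{k-1}$. By Lemma 4 (ii) and the density of polynomials, we may assume that
$$u'(s)=f(s)+\theta\big(e^{s^2},e^{2s^2},\dots,e^{ms^2}\big)^\top\qquad(t\le s<t'),$$
where $f$ is a vector polynomial and $\theta\ne0$.

Write $\partial=d/ds$. No nonzero polynomial row $\psi$ satisfies $\psi(\partial)u'=0$ on an open subinterval. Indeed, $\psi_j(\partial)e^{js^2}$ is a nonzero polynomial times $e^{js^2}$ whenever $\psi_j\ne0$. The identity would extend analytically to $\mathbb R$, where the term with the largest such $j$ dominates as $s\to\infty$.

Suppose that two scenarios have the same output on an open subinterval on which their modes are $p$ and $p'$. Let $\chi$ be the product of the characteristic polynomials of $A_p$ and $A_{p'}$. Then
$$(\chi H_p)(\partial)u'=\chi(\partial)y=(\chi H_{p'})(\partial)u',$$
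and hence $H_p=H_{p'}$.

It follows that each class for $\ell$ is contained in a class for $\ell'$. The corresponding outcome lies in $\mathcal W_{k-1}$ for $\ell'$, and so for $\ell$ by the induction hypothesis. This completes the induction.

By Lemma 5, $(T_0,0,\Omega)$ is winning for $\ell'$, and therefore for $\ell$. Sections III-C and III-D now give (b) and (c), and hence (a). ∎

### A. The proof of Theorem 2

If (a) holds, then (D) follows from Lemma 2, and (S) holds because $z$ is a function of $(x,\sigma)$.

Conversely, assume (D), and let $\mathcal K_0$ be an ideal stabilizer as in (S). By Lemma 8, it suffices to construct an ideal stabilizer for the measurement $(y,\sigma)$.

Keep a guess of $x(0)$, initially zero. Let $\xi$ be the state generated from this guess by the applied input and the measured switching signal. Let $\mathcal K_0$ generate $u$ from $(\xi,\sigma)$. At each integer time $k$, form the affine set $\mathcal X_k$ of initial states consistent with the data on $[0,k)$. If the guess is not in $\mathcal X_k$, replace it by the element of least norm, recompute $\xi$, and restart $\mathcal K_0$.

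This controller is causal, and it is well-posed because $\mathcal K_0$ is. The sets $\mathcal X_k$ decrease and contain $x(0)$. Their dimension drops at every restart, so there are at most $n$ restarts.

After the last restart, $\xi$ and $u$ converge as in Definition 1. The difference $x-\xi$ is an unforced solution with zero output, so it converges to zero by (D). Thus (a) holds. ∎

### B. The proof of Corollary 1

By Lemma 8, we may use the label $\ell'(p)=(C_pA_p^jB_p)_{0\le j<2n}$. Minimal modes with the same value of $\ell'$ are similar. Choose one representative for each value.

Divide time into windows of length $\tau_a/2$. In each window, use as a model the representative of the label observed at its start. Apply $u=0$ in the first half, and estimate the state of the model by its observability Gramian. In the second half, apply the minimum-energy input that steers this estimate to zero.

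If the window contains no switch, then the plant equals the model up to a change of coordinates. Hence $x=0$ at the end of the window. From then on, $y$, $u$, and $x$ remain zero. By (2), the first $k$ windows contain at most $N_0+k/2$ switches, so a window without switches exists. Thus (a) holds. ∎

### C. The proof of Corollary 2

On a bounded interval with rational endpoints, the signals in $\mathcal S$ are described by finitely many words of modes and by ordered switching times satisfying
$$t_j-t_i\ge(j-i+1-N_0)\tau_a\qquad(i<j).$$
These times range over rational polytopes. The functions $f_N$ and $\phi_\nu$ with rational data are computable functions of these times and $x(0)$, with computable Lipschitz constants. Their maxima and differences have the same property. If such a function is strictly positive on its compact domain, evaluation on finer and finer grids verifies this in finite time.

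First search for $N$ such that $f_N>0$ in (6). The proof of Lemma 2 then gives rational $K$ and $\lambda$ for which (5) holds on $\mathcal S$.

Next enumerate the trees of Section III-C with $\varepsilon=0$, rational $\rho_\nu$ and $\eta\le1/(16K)$, and rational step functions $z_\nu$. Test (T1) and (T2) for all of them in parallel. Condition (T1) says that, for each non-leaf node $\nu$,
$$\max\Big\{\max_{\nu''}(\phi_{\nu''}-\rho_{\nu''}),\ \max_{\nu'}(\rho_{\nu'}-2\eta-\phi_{\nu'})\Big\}>0\quad\text{on }\Omega.$$
Here $\nu''$ ranges over the non-root nodes on the path to $\nu$, including $\nu$, and $\nu'$ ranges over the children of $\nu$.

Both conditions survive small changes of $z_\nu,\rho_\nu$, and $\eta$. By Lemmas 2, 5, and 6, the search therefore halts if (a) holds. Conversely, if it halts, then $D$ and $c_1$ are computable from Gronwall's inequality. Sections III-C and III-D then give a controller satisfying (4) on $\mathcal S$, and so (a) holds. ∎

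## V. EXAMPLES

**Example 1.** The two modes of the numerical example in [5] are
$$A_1=\begin{bmatrix}1&0\\0&-4\end{bmatrix},\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad C_1=\begin{bmatrix}1&1\end{bmatrix},$$
$$A_2=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad C_2=\begin{bmatrix}0&-1\end{bmatrix}.$$
With $M/\Delta=200$ and continuous transmission of the quantized output and the mode, the sufficient average dwell time found there is about $7.90$.

Take $u=-2x_1$ in mode 1 and $u=-x_2$ in mode 2. The derivative of $V=x_1^2+x_1x_2+x_2^2$ is $-2x_1^2-5x_1x_2-8x_2^2$ in mode 1 and $-V$ in mode 2. Both are negative definite, so (S) holds for all $\tau_a$ and $N_0$.

The modes are observable, and their transfer functions $1/(s-1)$ and $-s/(s^2+1)$ differ. By Theorem 2, for every $\tau_a>0$ and $N_0\ge1$, a sufficiently fast one-bit controller achieves (4) without measuring $\sigma$.

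**Example 2.** The assumption on labels and transfer functions in Theorem 2 cannot be omitted, even when all $A_p$ are Hurwitz and all $C_p$ are invertible. Consider two modes $+$ and $-$ given by
$$\dot x_1=-x_1,\quad\dot x_2=-x_2\pm3x_1,\quad\dot x_3=-x_3+u,\qquad y=(x_1,\pm x_2,x_3),$$
and a mode $0$ given by
$$\dot x_1=-x_1+3(x_2-x_3),\quad\dot x_2=-x_2,\quad\dot x_3=-x_3,\qquad y=x.$$
The modes $\pm$ have the same transfer function, and (D) clearly holds. With $u=\pm3x_1$ in the modes $\pm$ and $u=0$ in mode $0$, the difference $x_2-x_3$ decays as $e^{-t}$ under every switching signal. Then $x_1$, $x_2$, and $u$ also converge to zero, so (S) holds.

Now let $\ell$ be constant, $\tau_a=2/3$, and $N_0=3$. Fix any digital controller, take $w=v=0$, and set $\bar x=e^tx$. Suppose that $\bar x_2(t_k)=0$ and $\bar x_1(t_k)=\zeta\ne0$, as holds at $t_0=0$ for $x(0)=(1,0,0)$.

Use one of the modes $\pm$ for one time unit. Both choices give the same output and hence the same input. At time $t_k+1$, we have $\bar x_2=\pm3\zeta$, while $\bar x_3$ does not depend on the sign.

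Next use mode $0$ for one time unit. The two possible values of $\bar x_1(t_k+2)$ differ by $18|\zeta|$. We choose the sign for which $|\bar x_1(t_k+2)|\ge9|\zeta|$.

Finally, one of the modes $\pm$ returns $\bar x_2$ to zero within time $1/9$ without changing $\bar x_1$. Let $t_{k+1}$ be the return time. Then
$$|x_1(t_{k+1})|\ge9e^{-19/9}|x_1(t_k)|,\qquad9e^{-19/9}>1.$$
All switches lie in the three sequences $t_k$, $t_k+1$, and $t_k+2$, each of which has gaps of at least two. Hence (2) holds, and the controller does not stabilize the system. By Theorem 1, there is no ideal stabilizer either.

## VI. CONCLUDING REMARKS

For a compact set of modes and a fixed chatter bound, sampling and quantization do not change the average dwell times at which output feedback stabilization is possible, provided that the data rate may be chosen large enough. Convergence of the state and the input under any well-posed causal controller already implies input-to-state stabilizability by a one-bit digital controller. When labels and transfer functions together distinguish the modes, this is equivalent to detectability and stabilizability by state feedback. We have not estimated the required data rate, and we have not treated state jumps as in [6].
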